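# Facing an Unknown Number of Attacks in Adversarial Patrolling Games with Alarmed Targets: Tight Competitive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum patrolling games on arbitrary graphs with a perfect alarm system. An Attacker watches the patroller and launches up to $k$ attacks, simultaneously or in sequence. De Nittis and Gatti asked how much randomization helps a Defender who does not know $k$. We answer this question, comparing her normalized utility with the value $v_k\in[0,1]$ of the game in which $k$ is known.

Our main result holds for arbitrary target values and penetration times. Every instance has a set of $O(\log(K/\delta))$ pure strategies that contains a $\frac1{16}$-optimal one for each $k\le K$ with $v_k\ge\delta$. For these $k$, and for $\delta\le\frac14$, the optimal worst-case competitive factor is $\Theta(1/\min\{K,\log(K/\delta)\})$. When no such bounds are given, we characterize the achievable factors, as nonincreasing functions of $k/v_k$ and up to constants. With equal target values and $K$ at most the number of targets, the optimal factor is $(1+o(1))/\ln K$, against $\Theta(1/K)$ without randomization.

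This gain cannot be obtained efficiently in general: unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm guarantees a factor $k^{\epsilon-1}$ for any fixed $\epsilon>0$. Finally, $O(\epsilon^{-1}\log K)$ patrollers who know only that $k\le K$ can keep their loss within a factor $1+\epsilon$ of that of one informed patroller, and $\Omega(\log K)$ patrollers are necessary.

## 1 Introduction

When an alarm sounds, a patroller must decide whether to respond. The right decision depends on how many attacks are still to come, because the first one may be a decoy. In practice this number is hidden. In this paper we determine the cost of not knowing it, in the patrolling game of De Nittis and Gatti [7].

### 1.1 Motivating Scenario

One patroller is responsible for a building of value $1$ and for a distant market with $100$ stalls of value $0.1$ each. It can fully protect either site, but cannot travel between them in time.

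Against one attack, guarding the building reduces the damage from $1$ to $0.1$, while guarding the market achieves nothing. Against $101$ attacks, guarding the market prevents a damage of $10$, while guarding the building prevents only $1$. Neither plan is good in both cases, but a fair coin obtains at least half of the optimum in each.

On a general graph, a plan must also say which alarms to answer and by which routes. The optimal plan may change with every additional attack, so one might expect to need a separate plan for each possible number of attacks. We show that logarithmically many plans suffice, except when even an informed Defender can prevent only a tiny fraction of the damage.

### 1.2 Original Contributions

We call the number $k$ of the Attacker's resources her *budget*. Throughout, the alarm is perfect and the Attacker observes the Defender's moves.

1. **A short list of plans (Theorem 1).** For any graph, values, penetration times and number of patrollers, there are at most $6\log N+12$ pure strategies that include a $\frac1{16}$-optimal one for every budget with $k/v_k\le N$.
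2. **The optimal competitive factor (Theorems 2 and 3).** For budgets $k\le K$ with $v_k\ge\delta$, where $\delta\le\frac14$, the optimal factor is $\Theta(1/\min\{K,\log(K/\delta)\})$. With no bounds given, a nonincreasing factor $\gamma(k/v_k)$ is achievable up to a constant exactly when $\sum_a\gamma(2^a)$ converges.
3. **The leading constant (Theorem 4).** With equal values and $K$ at most the number of targets, the optimal factor is $(1+o(1))/\ln K$.
4. **Computational limits (Theorem 5).** Unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time algorithms cannot guarantee $k^{\epsilon-1}$, even with equal values and known $k$.
5. **Patrollers in place of information (Theorem 6).** To stay within a constant factor of one informed patroller's loss for all $k\le K$, $\Theta(\log K)$ patrollers are necessary and sufficient.

The main technical step is Lemma 2. It turns an optimal strategy for one budget into a strategy with a guarantee against every larger budget. The new strategy ignores selected alarms, and it may start from the end of an imaginary sequence of attacks.

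### 1.3 Structure of the Paper

Section 2 reviews the literature, and Section 3 recalls the game. Section 4 formulates the problem. Section 5 proves the main theorem, and Section 6 derives the optimal factors. Sections 7 and 8 treat efficient algorithms and additional patrollers. Section 9 concludes. Appendix A lists the notation.

## 2 State of the Art

### 2.1 Security and Patrolling Games

Korzhyk, Conitzer and Parr [15] study security games with several simultaneous attacks. Sless, Agmon and Kraus [18] study coordinated attacks on multi-robot patrols. Robustness to uncertain payoffs is considered, for example, in [14]. Patrolling with alarms against a single attack is studied in [5] for one patroller and in [4] for several. The closest work is [7], which we discuss in Section 3.

### 2.2 Related Works

**Online routing with deadlines.** The dynamic traveling repair problem [12], the whack-a-mole problem [11] and online TSP with time windows [2] compare a server with one that knows all requests in advance. Constant ratios on general metrics require deadlines that are long relative to the diameter [2]. Our benchmark knows only the number of attacks, and we allow arbitrary deadlines.

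**Portfolios.** Goel and Meyerson [9] essentially show that logarithmically many solutions approximately minimize all top-$k$ norms. Gupta, Moondra and Singh [10] develop this notion of a *portfolio*. The argument for top-$k$ norms uses the fact that they change little when $k$ changes little. This fails for sequential attacks, where one more resource can raise the loss from zero to the value of a major target.

**Unknown scales.** Choosing one of logarithmically many classes at random is a standard technique [1, 16], as is using a convergent series when the range is unknown [16]. The harmonic weights in Theorem 4 come from online search [8]. Balseiro, Kroer and Kumar [3] find a roughly logarithmic price for an unknown horizon in stochastic resource allocation. We use the standard mixing techniques. Our contribution is to construct a small set of strategies to which they can be applied.

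## 3 Background

### 3.1 Basic Model

The environment is a connected graph $G=(V,E)$ with unit edges and a set $T\subseteq V$ of $n$ targets. Target $t$ has a value $\pi(t)\in(0,1]$ and a penetration time $d(t)\in\mathbb N^+$. We write $\pi(S)=\sum_{t\in S}\pi(t)$.

The Defender first places her patrollers on vertices of her choice. Each turn $\tau=0,1,\dots$ then has two steps.

1. The Attacker, who has seen all previous moves, attacks any set of targets that are neither lost nor under attack. Each attack consumes one resource.
2. The Defender sees these attacks and moves each patroller along at most one edge.

An attack on $t$ launched in turn $\tau$ is *captured* if a patroller is on $t$ at the start of one of the turns $\tau,\dots,\tau+d(t)$. After the capture, $t$ may be attacked again. If the attack is not captured, $t$ is *lost* permanently. The Defender's *loss* is the total value of the lost targets.

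The model of [7] has one patroller. Our constructions in Theorems 1 and 6 work for any number. Our counterexamples use one informed patroller.

### 3.2 Previous Results

De Nittis and Gatti [7] show that the game is $\mathsf{NP}$-hard to solve, and give an algorithm for fixed, known $k$. They also show that misjudging $k$ by one can drive the competitive factor to zero.

For unknown $k$, they bound the factor of deterministic algorithms by $1/(k-1)$. They then analyze a coin-tossing rule on one family of instances. It roughly doubles this factor for small $k$, but its advantage disappears as $k$ grows. They leave the power of randomization open and call it a fundamental question [7, Section 7.2].

### 3.3 New Challenge

Table 1 collects the optimal worst-case factors that we establish for budgets $k\le K$.

| Instances | Strategies | Optimal factor |
|---|---|---|
| Any values, $v_k\ge\delta$, with $\delta\le\frac14$ | randomized | $\Theta(1/\min\{K,\log(K/\delta)\})$ |
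| Any values, $v_k>0$ | randomized | $1/K$ |
| Any values, $v_k>0$ | deterministic | $0$ |
| Equal values, $K\le n$ | randomized | $(1+o(1))/\ln K$ |
| Equal values, $K\le n$ | deterministic | $\Theta(1/K)$; the $O(1/K)$ bound is in [7] |

*Table 1: Competitive factors for one patroller and $K\ge2$.*

## 4 Problem Formulation

### 4.1 Competitive Factor

Order the targets $t_1,\dots,t_n$ so that their values satisfy $\pi_1\ge\dots\ge\pi_n$, and set $\pi_i=0$ for $i>n$. Let $W_k=\pi_1+\dots+\pi_k$, with $W_0=0$. This is the damage that $k$ unopposed attacks can cause. The symbol $\log$ denotes the binary logarithm.

A *pure strategy* $\sigma$ specifies a placement and a move after every finite history. It does not receive $k$ as input. Let $L_k(\sigma)$ be its largest loss over plays with at most $k$ attacks. Let $L_k=\min_\sigma L_k(\sigma)$, and fix a minimizer $\sigma_k$.

For known $k$, forcing a given loss is a reachability game with perfect information and finitely many states. Hence the Attacker has a strategy that forces a loss of at least $L_k$ from every placement. In particular, randomization does not help an informed Defender.

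If a play has at most $k$ attacks and its set of lost targets is $Z$, its *gain at budget $k$* is $W_k-\pi(Z)\ge0$. Define

$$U_k(\sigma)=W_k-L_k(\sigma),\qquad U_k=W_k-L_k,\qquad v_k=U_k/W_k .$$

Dividing the gain by $W_k$ gives the normalized utility of [7, Section 7.1.1].

A *mixed strategy* $\mu$ is a distribution over pure strategies. We write $U_k(\mu)$ for its expected gain against the worst Attacker with budget $k$. Clearly,

$$U_k(\mu)\ge \mathbb E_{\sigma\sim\mu}\,U_k(\sigma). \tag{1}$$

Our randomized guarantees all follow from (1). They therefore hold even if the Attacker learns the outcome of the lottery.

**Definition 1 (Competitive factor).** For a budget $k$ with $U_k>0$, the competitive factor of $\mu$ is $\Gamma_k(\mu)=U_k(\mu)/U_k$.

This is the benchmark of [7, Section 7.1.1]. A benchmark that knows the attacks themselves admits no guarantee in terms of $k$. With one attack on a random target among $n$ distant ones, the ratio is already at most $1/n$.

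### 4.2 Ignoring and Imagining Attacks

We build new strategies from a strategy $\sigma$ by two operations.

**Filtering.** When an attack is launched, the Defender either *forwards* it to $\sigma$ or ignores it. Attacks of the same turn are examined in a fixed order. She moves as $\sigma$ would if only the forwarded attacks had occurred.

The outcome of an attack depends only on its target, its launch turn and the patrollers' trajectories. So the forwarded attacks form a legal play against $\sigma$, and each has the same outcome there as in reality.

**Imaginary prefix.** Let $P$ be a play against $\sigma$, stopped after all its attacks have been resolved, and let $X$ be its set of lost targets. The Defender can place her patrollers where $P$ leaves them and run $\sigma$ as if $P$ had occurred. If she forwards no attack on $X$, the forwarded attacks form a legal continuation of $P$.

Following an imagined play is a familiar device in games on graphs; see, for example, [6].

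## 5 Facing an Unknown Number of Attacks

**Theorem 1.** *For every instance, with any number of patrollers, and every $N\ge1$, there is a set $\mathcal P_N$ of at most $6\log N+12$ pure strategies with the following property. For every budget $k$ with $v_k>0$ and $k/v_k\le N$, some $\sigma\in\mathcal P_N$ satisfies*

$$U_k(\sigma)\ge U_k/16 .$$

Two obstacles prevent us from simply grouping budgets by the size of $U_k$. First, $U_k$ is not monotone. For example, two unit targets at the ends of a path with eight edges, with $d=12$ and one patroller, give $(U_1,U_2,U_3)=(1,2,1)$. Second, $\sigma_k$ promises nothing after the $k$-th attack, so a stronger Attacker can exhaust it with decoys.

The proof rests on two lemmas. Write $T_h=\{t_1,\dots,t_h\}$.

**Lemma 1.** *Consider a play with at most $j$ attacks, $c$ captures and lost set $Z$. Its gain at budget $j$ is*

*(a) at least $c\,\pi_j$;*

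*(b) at least $\sum_{t\in T_h\setminus Z}(\pi(t)-\pi_h)$, for every $1\le h\le\min\{j,n\}$.*

*Proof.* For (a), we have $|Z|\le j-c$, so $\pi(Z)\le W_{j-c}\le W_j-c\pi_j$.

For (b), we use the standard threshold formula for a sum of largest entries (cf. [17]):

$$W_j=j\pi_j+\sum_{t\in T}(\pi(t)-\pi_j)^+,\qquad \pi(Z)\le j\pi_j+\sum_{t\in Z}(\pi(t)-\pi_j)^+ .$$

Subtract the two and use $\pi_j\le\pi_h$. $\square$

For a budget $k$ with $U_k>0$, let $h(k)$ be the least $h$ such that $W_k-W_h\le U_k/4$. Since $W_k\ge U_k$, we have $1\le h(k)\le\min\{k,n\}$.

**Lemma 2 (Extension).** *If $U_k>0$, there is a pure strategy $\xi_k$ such that*

$$U_j(\xi_k)\ge\frac{U_k}{4}\cdot\frac{\pi_j}{\pi_{h(k)}}\qquad\text{for every } j\ge h(k).$$

*Proof.* Put $h=h(k)$, $\alpha=U_k/4$, $\theta=\pi_h$ and $u=k-h$. The definition of $h$ gives

$$L_k\le W_h-3\alpha \qquad\text{and}\qquad \alpha<W_k-W_{h-1}\le(u+1)\theta. \tag{2}$$

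Call a play against $\sigma_k$ *cheap* if it attacks only targets of $T_h$, has at most $u$ captures, and has a lost set $X$ with

$$\sum_{t\in T_h\setminus X}(\pi(t)-\theta)<\alpha .$$

We define $\xi_k$ according to whether a cheap play exists. In each case we then take $j\ge h$ and a real play with at most $j$ attacks and lost set $Z$. We show that its gain at budget $j$ is at least $\alpha\pi_j/\theta$. Since $\pi_j\le\theta$, a gain of $\alpha$ is enough.

**Case 1: there is no cheap play.** Let $\xi_k$ forward to $\sigma_k$ exactly the attacks on $T_h$.

If at least $u+1$ of them are captured, Lemma 1(a) and (2) give a gain of at least $(u+1)\pi_j\ge\alpha\pi_j/\theta$. Otherwise, the forwarded play has at most $u$ captures and lost set $Z\cap T_h$. It is not cheap, so Lemma 1(b) gives a gain of at least $\alpha$.

**Case 2: there is a cheap play $P$.** Let $X$ be its lost set, and put $Y=T_h\setminus X$ and $y=|Y|$. The play $P$ uses at most $|X|+u=k-y$ resources. So, in any continuation of $P$ with at most $y$ further attacks, the additional loss of $\sigma_k$ is at most

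$$L_k-\pi(X)\;\le\;\pi(Y)-3\alpha\;<\;y\theta-2\alpha. \tag{3}$$

The first inequality follows from (2), and the second holds because $P$ is cheap.

Define the *shortfall* of an attack on $t\notin X$ as $(\theta-\pi(t))^+$. It equals $0$ for $t\in Y$ and $\theta-\pi(t)$ for $t\notin T_h$.

The strategy $\xi_k$ runs $\sigma_k$ with imaginary prefix $P$ and ignores all attacks on $X$. It forwards any other attack exactly when both of these conditions hold:

- (i) fewer than $y$ attacks have been forwarded so far;
- (ii) the total shortfall of the forwarded attacks, including this one, is at most $\alpha$.

There are three possible outcomes.

*Exactly $y$ attacks are forwarded.* Suppose that $c$ of them are captured. The others destroy distinct targets of total value at least $(y-c)\theta-\alpha$. By (3), $c\theta>\alpha$. Lemma 1(a) then gives a gain of at least $\alpha\pi_j/\theta$.

*Fewer than $y$ attacks are forwarded, and no attack outside $X$ is ignored.* By (3), $\pi(Z)\le\pi(X)+\pi(Y)-3\alpha=W_h-3\alpha$. The gain is at least $3\alpha$.

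*Fewer than $y$ attacks are forwarded, and some attack $a$ outside $X$ is ignored.* Condition (i) never fails in this play, so $a$ fails (ii). An attack on $Y$ cannot fail (ii). Hence $a$ is aimed outside $T_h$, and every attack on $Y$ is forwarded. Let $f$ be the number of attacks on $Y$.

Let $A$ consist of $a$ and all forwarded attacks outside $T_h$. Then $|A|+f\le y$, and the total shortfall of $A$ exceeds $\alpha$. At least $y-f\ge|A|$ targets of $Y$ are never attacked in the real play.

Form $Z'$ from $Z$ by removing the targets destroyed by attacks in $A$ and adding $|A|$ of these untouched targets. At most $j-|A|$ attacks lie outside $A$, so $|Z'|\le j$. Each added target is worth at least $\theta$, so $\pi(Z')-\pi(Z)$ is at least the total shortfall of $A$. Therefore

$$W_j-\pi(Z)\ge\pi(Z')-\pi(Z)>\alpha. \qquad\square$$

The guarantee of $\xi_k$ decays with $\pi_j$. To prove the theorem, we show that this decay has to be repaired only logarithmically many times.

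*Proof of Theorem 1.* Rescale the values so that $\pi_1=1$. Let $B$ be the set of budgets in the statement. We may assume that $B$ is nonempty. For $k\in B$ we have $k\le N$ and $1/N\le U_k\le N$. By (2), we also have $1/N\le U_k/\pi_{h(k)}<4N$.

Let $r_k$ be the largest power of two, with exponent in $\mathbb Z$, that does not exceed $U_k/\pi_{h(k)}$. Put $M=2\log N+4$. The numbers $r_k$ lie in $(1/(2N),4N)$. So they take at most $M$ values, and the ratio of any two is at most $2^M$.

For integers $i\ge\min_{k\in B}h(k)$, define

$$R_i=\max\{r_k: k\in B,\ h(k)\le i\},\qquad F(i)=R_i\,\pi_i .$$

**First family.** For each value taken by $r_k$, choose a budget $k\in B$ with that value and with the least $h(k)$. Put $\xi_k$ into $\mathcal P_N$. This adds at most $M$ strategies. By Lemma 2, for every $j\in B$, one of them guarantees a gain of at least $F(j)/4$ at budget $j$.

For $j\in B$, let $\lambda_j$ be the power of two in $(U_j/4,\,U_j/2]$. If $F(j)\ge\lambda_j$, the first family guarantees $U_j/16$, as required.

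**Second family.** Suppose instead that $F(j)<\lambda_j$. We have

$$F(h(j))\ge r_j\,\pi_{h(j)}>U_j/2\ge\lambda_j .$$

So there is an index $i$ with $h(j)\le i<j$ and $F(i)\ge\lambda_j>F(i+1)$. Call $(i,\lambda_j)$ a *downcrossing*, and assign $j$ to one such pair.

For each downcrossing $(i,\lambda)$ that is used, let $j'$ be the largest budget assigned to it, and put $\sigma_{j'}$ into $\mathcal P_N$. Any $j$ assigned to the same pair satisfies $h(j')\le i<j\le j'$. Hence

$$U_j(\sigma_{j'})\ge W_{h(j')}-L_{j'}\ge\tfrac34U_{j'}\ge\tfrac32\lambda>\tfrac38U_j .$$

**Counting.** An *upcrossing* is a pair $(i,\lambda)$, with $\lambda$ a power of two, such that $F(i)<\lambda\le F(i+1)$.

The sequence $R_i$ is nondecreasing and $\pi_i$ is nonincreasing. If $R_{i+1}=2^bR_i$, then $F(i+1)\le2^bF(i)$, so at most $b$ upcrossings occur at $i$. There are therefore at most $M$ upcrossings in total.

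At a fixed level $\lambda$, upcrossings and downcrossings alternate. The levels $\lambda_j$ lie in $(1/(4N),N/2]$, so there are at most $M$ of them. Thus at most $2M$ downcrossings are used, and $|\mathcal P_N|\le3M$. $\square$

**Observation 1.** If all values are multiples of $1/\Delta$, then $U_k>0$ implies $v_k\ge1/(k\Delta)$. A uniformly random member of $\mathcal P_{K^2\Delta}$ therefore has factor $\Omega(1/\log(K\Delta))$ for every $k\le K$ with $U_k>0$.

## 6 Optimal Competitive Factors

A target $t$ is *within reach* of a vertex if their distance is at most $d(t)$.

Most of our counterexamples consist of *islands*. An island is a star whose leaves are targets. The centers are joined in a line by paths longer than twice the largest penetration time. The graph is then a tree, and no vertex has targets of two islands within reach. A patroller *starts at* an island if a target of that island is within reach of its initial vertex.

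For integers $\lambda\ge2$ and $J\ge0$, let $I(\lambda,J)$ be the instance with islands $0,\dots,J$, where island $j$ has $\lambda^{2j}$ targets of value $\lambda^{-j}$ and penetration time $2\lambda^{2j}$. Island $j$ has total value $\lambda^j$. A patroller that tours it repeatedly captures every attack on it.

### 6.1 With a Bound on the Budget

Let $\Gamma^*(K,\delta)$ be the supremum of the factors that can be guaranteed, on every one-patroller instance, by a single mixed strategy for all $k\le K$ with $v_k>0$ and $v_k\ge\delta$.

**Theorem 2.** *Let $K\ge2$. For $0<\delta\le\frac14$,*

$$\Gamma^*(K,\delta)=\Theta\!\left(\frac1{\min\{K,\ \log(K/\delta)\}}\right).$$

*Moreover, $\Gamma^*(K,0)=1/K$, and for $\delta=0$ pure strategies cannot guarantee any positive factor over all instances.*

We need two families of instances.

**Lemma 3.** *In $I(2,J)$, the budgets $k_j=\sum_{i=0}^j4^i$, for $0\le j\le J$, satisfy $v_{k_j}\ge\frac14$. Every mixed strategy $\mu$ satisfies $\sum_{j=0}^J\Gamma_{k_j}(\mu)\le4$.*

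*Proof.* We have $W_{k_j}=2^{j+1}-1$. Touring island $j$ loses at most $(2^j-1)+4^j2^{-j-1}$. Thus $U_{k_j}\ge2^{j-1}$ and $v_{k_j}\ge\frac14$.

Let $p_i$ be the probability that $\mu$ starts at island $i$. Attacking all of islands $0,\dots,j$ in turn $0$ shows that $U_{k_j}(\mu)\le\sum_{i\le j}p_i2^i$. Hence

$$\sum_j\Gamma_{k_j}(\mu)\le\sum_ip_i\sum_{j\ge i}2^{i-j+1}\le4. \qquad\square$$

**Lemma 4.** *For integers $J\ge1$ and $D\ge2$, there is a one-patroller instance with these properties:*

- *$v_k\ge D^{2-2J}/(4J)$ for all $1\le k\le J$;*
- *every mixed strategy satisfies $\sum_{k=1}^J\Gamma_k\le1+4/(D-1)$;*
- *if $J\ge2$, every pure strategy has $\Gamma_k\le4/D$ for some $k\le J$.*

*Proof.* Let $\eta=D^{-2J}/2$. Take targets $t_1,\dots,t_{2J}$ with $\pi_i=1-\eta D^i$ and penetration time $1$. For $1\le j\le J$, add a vertex $x_j$ adjacent to $t_j,\dots,t_{2j-1}$. Add a hub adjacent to all the $x_j$ and to $t_{2J}$.

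Give $x_j$ *type* $j$, and give every other vertex type $1$. A vertex of type $j$ has exactly $j$ targets within reach.

Fix $k\le J$. An informed patroller can wait at $x_k$ and capture the first attack within reach. If such an attack occurs, the gain is at least $\pi_k$. Otherwise, the loss is at most $W_{k-1}+\pi_{2k}$. Thus

$$U_k\ge\pi_k-\pi_{2k}\ge\eta D^{2k}/2 .$$

Since $W_k\le J$, this gives the first property.

Now let the Attacker respond to the type $j$ of the initial vertex.

- If $j>k$, she attacks $T_k$ in turn $0$. The gain is $0$.
- If $j=k$, she plays optimally. The gain is at most $U_k$.
- If $j<k$, she attacks the $k$ most valuable targets out of reach in turn $0$. These lie in $T_{k+j}$. Since $W_k\le k$, the gain is at most $\sum_{i\le k+j}\eta D^i\le2\eta D^{k+j}\le4D^{j-k}U_k$.

For each type, the ratios of gain to $U_k$ sum over $k$ to at most $1+4/(D-1)$. Averaging over types gives the second property. For the third, take any $k\ne j$. $\square$

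*Proof of Theorem 2.* By (1), a uniformly random member of $\{\sigma_1,\dots,\sigma_K\}$ has factor at least $1/K$. A uniformly random member of $\mathcal P_{K/\delta}$ has factor at least $1/(96(\log(K/\delta)+2))$.

Conversely, $\Gamma^*(K,\delta)\le1$. Apply Lemma 3 with $J=\lfloor\log_4K\rfloor-1$. Apply Lemma 4 with $D=2$, for which $v_k\ge2^{-3J}$. Whenever the denominators are positive, these give

$$\Gamma^*(K,\delta)\le\frac4{\lfloor\log_4K\rfloor},\qquad \Gamma^*(K,\delta)\le\frac5{\min\{K,\lfloor\frac13\log(1/\delta)\rfloor\}} .$$

The first claim follows, because $\min\{K,\log(K/\delta)\}\le\log K+\min\{K,\log(1/\delta)\}$. The claims for $\delta=0$ follow from Lemma 4 with $J=K$ and $D\to\infty$. $\square$

### 6.2 Without Any Bound

We now ask for one strategy that is competitive for all budgets at once.

**Theorem 3.** *Let $\gamma:[1,\infty)\to(0,1]$ be nonincreasing. The following are equivalent.*

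1. *There is $c>0$ such that every instance has a mixed strategy $\mu$ with $\Gamma_k(\mu)\ge c\,\gamma(k/v_k)$ for all $k$ with $v_k>0$.*
2. *$S=\sum_{a\ge0}\gamma(2^a)$ is finite.*

*Proof.* Suppose that $S$ is finite. For $i\ge0$, let $N_i=2^{2^{i+1}}$, so that $|\mathcal P_{N_i}|\le24\cdot2^i$. Put $g_0=\gamma(1)$ and $g_i=\gamma(N_{i-1})$ for $i\ge1$. Give weight $g_i$ to each member of $\mathcal P_{N_i}$.

For $i\ge1$, monotonicity gives $2^{i-1}g_i\le\sum_{2^{i-1}<a\le2^i}\gamma(2^a)$. So the total weight is at most $48S$. Let $\mu$ be proportional to these weights.

Given $k$, take the least $i$ with $k/v_k\le N_i$. Then $g_i\ge\gamma(k/v_k)$. Theorem 1 and (1) give $\Gamma_k(\mu)\ge\gamma(k/v_k)/(768S)$.

Conversely, the budgets in Lemma 3 satisfy $k_j/v_{k_j}\le2^{2j+3}$. Statement 1 therefore implies $c\sum_{j=0}^J\gamma(2^{2j+3})\le4$ for every $J$. By monotonicity, $S$ is finite. $\square$

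For example, $\gamma(x)=1/\big(\log(2x)\,(\log\log 4x)^2\big)$ is achievable up to a constant, while $1/\log(2x)$ is not.

### 6.3 Targets of Equal Value

Let $H_K=\sum_{u=1}^K1/u$.

**Theorem 4.** *Consider one patroller, targets of value $1$, and the budgets $k\le K$ with $U_k>0$, where $K\le n$.*

*(a) Every instance has a mixed strategy with factor at least $1/H_K$. On some instances, no mixed strategy exceeds $(1+o(1))/\ln K$.*

*(b) Every instance has a polynomial-time pure strategy with factor at least $1/K$. For $K\ge5$, on some instances no pure strategy exceeds $2/(K-2)$.*

*Proof.* Here $W_k=k$, and each $U_k$ is an integer.

**Guarantees.** For $1\le u\le K$, let $k(u)$ be the least $k\le K$ with $U_k\ge u$. Let $\zeta_u$ forward the first $k(u)$ attacks to $\sigma_{k(u)}$ and ignore the rest. If $k(u)$ does not exist, let $\zeta_u$ be arbitrary.

If $U_k\ge u$, then $k\ge k(u)$, and $\zeta_u$ loses at most $L_{k(u)}+k-k(u)\le k-u$. Play $\zeta_u$ with probability $1/(uH_K)$. The expected gain at budget $k$ is then at least $\sum_{u\le U_k}1/H_K=U_k/H_K$.

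For (b), wait at a vertex that minimizes the number $x$ of targets out of reach, and capture the first attack within reach. If $k\le x$, then $U_k=0$. If $k>x$, this strategy gains at least $1\ge U_k/K$.

**Impossibility.** Take positive integers $u_1<\dots<u_J$ with $\sum_jju_j\le K$. Island $j$ has penetration time $2u_j-1$ and $b_j=\sum_{i\ge j}u_i$ targets. Increase $b_1$ until there are exactly $K$ targets. Put $k_j=K-b_j+u_j\le K$.

A patroller at the center of island $j$ can serve the attacks there in order of arrival, making one round trip for each. This captures the first $u_j$ of them. Hence it either makes $u_j$ captures or loses nothing on that island. In both cases it gains at least $u_j$ at budget $k_j$, so $U_{k_j}\ge u_j$.

Now suppose that the patroller starts at island $i$, and let the Attacker launch $k_j$ attacks in turn $0$. Since leaves are at distance $2$ from each other, at most $u_i$ attacks are captured. If $i>j$, then $K-b_i\ge k_j$, so she can choose all her targets out of reach. She can also do so if the patroller starts at no island.

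Let $p_i$ be the probability of starting at island $i$. We have shown that

$$\Gamma_{k_j}\le\sum_{i\le j}p_i\,u_i/u_j. \tag{4}$$

For (b), take $J=2$, $u_1=1$ and $u_2=\lfloor(K-1)/2\rfloor$. By (4), a pure strategy has either $\Gamma_{k_1}=0$ or $\Gamma_{k_2}\le1/u_2\le2/(K-2)$.

For (a), put $w_j=1-u_j/u_{j+1}$ for $j<J$, and $w_J=1$. The sum $\sum_{j\ge i}w_j/u_j$ telescopes to $1/u_i$. So (4) gives $\sum_jw_j\Gamma_{k_j}\le1$.

Fix $\epsilon>0$, and take $u_1=1$ and $u_{j+1}=\lceil(1+\epsilon)u_j\rceil$. Then $w_j\ge\epsilon/(1+\epsilon)$. Also $u_{j+1}+1/\epsilon\le(1+\epsilon)(u_j+1/\epsilon)$, so $u_J\le(1+\epsilon)^J/\epsilon$.

We can therefore meet $\sum_jju_j\le K$ with $J=(1-o(1))\ln K/\ln(1+\epsilon)$. Some budget then has factor at most

$$\frac{1+\epsilon}{\epsilon J}\le\frac{1+\epsilon+o(1)}{\ln K}.$$

Since $\epsilon$ is arbitrary, (a) follows. $\square$

For $K=100$, part (a) guarantees more than $0.19$ on every such instance. The rule analyzed in [7] is reported to achieve $0.01$ at $k=100$ on the family considered there.

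## 7 Polynomial-Time Online Algorithms

For fixed $K$ and a fixed number of patrollers, the strategies that we use for budgets $k\le K$ can be computed in time polynomial in $|V|$ and $\max_td(t)$. Indeed, a state records the positions, the resources spent, the lost targets, and the pending attacks with their ages. There are polynomially many states. We can take $\sigma_k$ to depend only on the state, and finding a cheap play is then a reachability problem.

When $K$ is part of the input, the simple strategy of Theorem 4(b) is nearly the best efficient one. Call an algorithm *polynomial-time* if it computes its placement and each move in time polynomial in the size of the instance and of the history.

**Theorem 5.** *Fix $\epsilon\in(0,1)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm guarantees $\Gamma_k\ge k^{\epsilon-1}$. This holds with one patroller, equal values, equal penetration times and $k\le n$, even if the algorithm is told $k$.*

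*Proof.* We reduce from CLIQUE, the $\mathsf{NP}$-complete problem of deciding whether a graph $G_0$ with $Q$ vertices has a clique of size $q$ [13]. We may assume that $G_0$ is connected and that $2\le q\le Q$.

**Mapping.** Let $b=\lceil(132Q^3)^{1/\epsilon}\rceil$. Replace each edge of $G_0$ by a path of length $20b$. Make each original vertex the center of a star with $b$ new leaves. The leaves are the targets, with value $1$ and penetration time $34b$. Set $k=(Q-q+1)b$.

**A clique $C$ of size $q$ gives $U_k\ge b/(66q)$.** The patroller stays on the stars of $C$ and the paths joining them. From there, each center of $C$ is at most $30b$ moves away. We use the doubling rule of online interval scheduling [19].

Divide time into windows of $2b$ turns. At the end of window $i$, take a largest set of attacks launched during that window on a single star of $C$. Let $\beta_i$ be its size. If $\beta_i>0$, this set becomes the patroller's *job*, provided that the patroller is idle or that $\beta_i$ is at least twice the size of its current job. In the latter case, the current job is abandoned.

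To perform a job, the patroller walks to the star and visits all its leaves. This takes at most $32b$ turns, that is, $16$ windows. Every attack in a completed job is therefore captured.

Let $c$ be the number of captures on the stars of $C$. Each abandoned job is followed by one at least twice as large, so the sizes of all jobs sum to at most $2c$. Each job causes the rejection of at most $16$ sets, each less than twice its size. Thus $\sum_i\beta_i\le33\cdot2c$, and the stars of $C$ receive at most $66qc$ attacks.

The other stars contain $k-b$ targets. So the gain is at least

$$\max\{c,\ b-(66q-1)c\}\ge b/(66q).$$

**An Attacker who searches for a clique.** She processes the stars in order. In each star she attacks the surviving leaves one at a time, waiting for each outcome, until the star has no surviving leaf or an attack is captured.

At a capture, the patroller stands on a leaf of the current star. In that turn she attacks all surviving leaves of the other stars whose centers are not adjacent in $G_0$ to the current center. These leaves are more than $40b$ moves away, so they are lost. She waits for this and proceeds to the next star. She stops if her budget runs out.

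The play lasts polynomially many turns and has at most $Q$ captures. If she spends all $k$ resources, the gain is at most $Q$.

Otherwise, she completes the procedure with fewer than $k$ targets lost. Then at least $q$ stars still have a surviving leaf. A capture occurred in each of them, so their centers are pairwise adjacent in $G_0$. She has found a clique of size $q$.

**Conclusion.** Suppose that $G_0$ has a clique of size $q$. Simulate the algorithm against this Attacker, and let $p$ be the probability that she finds one. Since $b\le k\le Qb$,

$$Q+kp\;\ge\;k^{\epsilon-1}\frac b{66q}\;\ge\;\frac{b^\epsilon}{66Q^2}\;\ge\;2Q .$$

Hence $p\ge1/b$. Repeating the simulation $b$ times and checking the output places CLIQUE in $\mathsf{RP}$. $\square$

If $G_0$ has no clique of size $q$, the same Attacker shows that $U_k\le Q$. So $U_k$ is also $\mathsf{NP}$-hard to approximate within a factor $k^{1-\epsilon}$. This strengthens the hardness of exact solution proved in [7].

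## 8 Replacing Information with Patrollers

We finally compare losses directly, with no normalization and no condition on $v_k$. Let $L_k$ be the optimal loss of an informed *squad* of $m$ patrollers.

**Theorem 6.** *Let $K\ge2$ and $0<\epsilon\le1$. On every instance, $O(\epsilon^{-1}\log K)$ squads have a pure strategy that loses at most $(1+\epsilon)L_k$ against every budget $k\le K$.*

*Conversely, for $m=1$ and any constant $C\ge1$, guaranteeing an expected loss of at most $CL_k$ for all $k\le K$ requires $\Omega(\log K)$ patrollers on some trees.*

*Proof.* **Sufficiency.** Each squad simulates a game containing only its own patrollers, and is *offered* some of the real attacks. It forwards an offered attack unless the target is lost or under attack in its simulation.

Suppose that an offered attack on $t$, launched in turn $\tau$, succeeds in reality. Then no patroller is on $t$ at the start of turns $\tau,\dots,\tau+d(t)$. In the simulation, $t$ is either already lost or has a pending attack that expires by turn $\tau+d(t)$. So $t$ is lost there too. It follows that, if a squad runs $\sigma_g$ and is offered at most $g$ attacks, those attacks destroy value at most $L_g$.

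For each $g\in\{1,2,4,\dots\}$ with $g\le K$, deploy the following squads.

- Two squads run $\sigma_g$. One is offered attacks number $1,\dots,g$, and the other attacks number $g+1,\dots,2g$.
- For each $a=0,\dots,\lceil\log_{1+\epsilon}2\rceil$, one squad is offered all attacks and runs $\sigma_{k(g,a)}$. Here $k(g,a)$ is the largest $k\le K$ with $L_k\le(1+\epsilon)^aL_g$.

This uses $O(\epsilon^{-1}\log K)$ squads. Given $k\le K$, choose $g$ with $g\le k<2g$.

If $L_k\ge2L_g$, the first two squads limit the loss to $2L_g\le L_k$. Otherwise, $L_g\le L_k<2L_g$. Take the least $a\ge0$ with $L_k\le(1+\epsilon)^aL_g$. Then $k\le k(g,a)$, and the corresponding squad limits the loss to $(1+\epsilon)^aL_g\le(1+\epsilon)L_k$.

**Necessity.** Fix an integer $\lambda>6C$, and consider $s$ patrollers on $I(\lambda,2s-1)$. There are $2s$ islands. So for some island $j$, the probability that no patroller starts there is at least $\frac12$.

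Attacking all of island $j$ in turn $0$ uses $k=\lambda^{2j}\le\lambda^{4s}$ resources. It causes an expected loss of at least $\lambda^j/2$. An informed patroller that tours island $j$ loses at most

$$\sum_{i<j}\lambda^i+k\lambda^{-j-1}\le3\lambda^{j-1}.$$

The expected loss therefore exceeds $CL_k$. So the guarantee requires $\lambda^{4s}>K$, which means $s=\Omega(\log K)$. $\square$

## 9 Conclusions and Future Research

We determined, up to constants, how much randomization helps a Defender with a perfect alarm who does not know the number of attacks. For budgets $k\le K$ whose normalized value is at least inverse polynomial in $K$, she loses only a logarithmic factor, on every graph and for all target values. If arbitrarily small normalized values are allowed, guessing $k$ uniformly is optimal in the worst case. The logarithmic guarantee cannot be attained in polynomial time on general graphs unless $\mathsf{NP}=\mathsf{RP}$.

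Three questions remain open. The first is whether the constant $\frac1{16}$ in Theorem 1 can be raised to $1-\epsilon$ with $O_\epsilon(\log N)$ strategies. The second is whether the logarithmic factor can be attained efficiently on restricted graphs, such as trees. The third concerns imperfect alarms. Lemma 2 filters attacks by their targets, so spatial uncertainty and missed detections call for a different argument.

## References

[1] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. Competitive non-preemptive call control. In *SODA*, 1994.

[2] Y. Azar and A. Vardi. TSP with time windows and service time. arXiv:1501.06158, 2015.

[3] S. R. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2022.

[4] N. Basilico, A. Celli, G. De Nittis, and N. Gatti. Coordinating multiple defensive resources in patrolling games with alarm systems. In *AAMAS*, 2017.

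[5] N. Basilico, G. De Nittis, and N. Gatti. Adversarial patrolling with spatially uncertain alarm signals. *Artificial Intelligence*, 246, 2017.

[6] B. Brešar, S. Klavžar, and D. F. Rall. Domination game and an imagination strategy. *SIAM Journal on Discrete Mathematics*, 24, 2010.

[7] G. De Nittis and N. Gatti. Facing multiple attacks in adversarial patrolling games with alarmed targets. arXiv:1806.07111, 2018.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

[9] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.

[10] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

[11] S. Gutiérrez, S. O. Krumke, N. Megow, and T. Vredeveld. How to whack moles. *Theoretical Computer Science*, 361, 2006.

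[12] S. Irani, X. Lu, and A. Regan. On-line algorithms for the dynamic traveling repair problem. *Journal of Scheduling*, 7, 2004.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[14] C. Kiekintveld, T. Islam, and V. Kreinovich. Security games with interval uncertainty. In *AAMAS*, 2013.

[15] D. Korzhyk, V. Conitzer, and R. Parr. Security games with multiple attacker resources. In *IJCAI*, 2011.

[16] R. J. Lipton and A. Tomkins. Online interval scheduling. In *SODA*, 1994.

[17] W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85, 2003.

[18] E. Sless, N. Agmon, and S. Kraus. Multi-robot adversarial patrolling: Facing coordinated attacks. In *AAMAS*, 2014.

[19] G. J. Woeginger. On-line scheduling of jobs with fixed start and end times. *Theoretical Computer Science*, 130, 1994.

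## A Notation Table

| Symbol | Meaning |
|---|---|
| $T$, $n$ | Set of targets and its size |
| $\pi(t)$, $d(t)$ | Value and penetration time of target $t$ |
| $\pi_i$, $T_h$ | The $i$-th largest value; the $h$ most valuable targets |
| $k$, $K$ | The Attacker's budget; an upper bound on it |
| $W_k$ | Sum of the $k$ largest values |
| $L_k$, $\sigma_k$ | Optimal loss and an optimal strategy for known $k$ |
| $U_k$, $v_k$ | Optimal gain $W_k-L_k$; normalized value $U_k/W_k$ |
| $\Gamma_k(\mu)$ | Competitive factor $U_k(\mu)/U_k$ |
| $h(k)$ | Least $h$ with $W_k-W_h\le U_k/4$ |
| $\xi_k$ | Strategy of Lemma 2 |
| $\mathcal P_N$ | Set of strategies of Theorem 1 |
| $I(\lambda,J)$ | Island instance of Section 6 |
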